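# The Hidden Objective of Fair Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker (DM) that weighs its own loss against fairness has to keep retraining, because each round of decisions changes the population on which the next trade-off is computed. Standard guarantees that this loop settles require decisions to have a weak effect. We ask: *does fair retraining converge when that effect is strong, and what does it optimize?* We study selection from a population with turnover in which rejections are final. We prove that retraining converges geometrically for **arbitrary individual dynamics, any number of groups, and any convex penalty on acceptance rates**, at a rate set by turnover alone. The reason is that it descends a hidden convex objective, in which each decision-subject (DS) is priced at the worst qualification they have ever had. Retraining can instead cycle if rejections are reversible, or if the cost of a rejection depends on the label, as in equality of opportunity. In the standard lending model, the hidden objective also determines the societal cost of the limit. Egalitarian retraining is Pareto-dominated at every weight. Above a critical weight, *Rawlsian retraining uses no knowledge of the dynamics and still reaches a policy that no far-sighted planner can dominate.*

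## 1 Introduction

A lender that cares about fairness has two objectives: its own loss, and the burden that its decisions place on different demographic groups. The usual procedure is to agree on a fairness weight and minimize the weighted sum on current data. Valdrighi, Valera and Raimundo (2026) showed that this static trade-off can mislead. After one round of decisions has moved the population, a fairer policy can be better for both stakeholders. They leave open what happens over many rounds, and how their findings relate to the stable solutions of performative prediction.

Consider a lender that keeps the agreed weight and solves the problem again every year. Without a fairness term there is nothing to adjust, since it always lends down to its break-even point. With a fairness term, each group's threshold depends on the score distribution of every group. Those distributions depend in turn on all past thresholds. Fairness therefore creates a feedback loop with long delays, and such loops often oscillate. Before asking what a fairness weight costs in the long run, we need to know that it has a long-run outcome.

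Our question is: *does repeated optimization of a performance–fairness trade-off converge without any bound on the effect of decisions, and is the limit efficient?* We find the following.

1. When rejections are final, retraining converges geometrically to a unique stable policy (Theorem 5.1). Features may be high-dimensional and non-Markovian, and may respond arbitrarily strongly. The result covers Rawlsian and egalitarian fairness at every weight, as well as hard parity and capacity constraints.
2. The limit minimizes an explicit objective. It is the agreed objective with each DS's current cost replaced by their worst cost so far.
3. In the lending model, rejections need not be declared final if they lower the score and the weight is introduced gradually (Proposition 5.4).
4. In that model, the egalitarian limit is always dominated. The Rawlsian limit is efficient among all history-dependent policies exactly when the weight reaches a critical value (Theorem 5.5).
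5. The convergence guarantee fails if true and false negatives have different costs for the DS, however small the difference. It also fails for general dynamics if rejections are reversible (Theorem 6.1).

## 2 Related Work

### 2.1 Retraining and Stability

Perdomo et al. (2020) proved that retraining converges for smooth, strongly convex losses when the distribution is sufficiently insensitive to the model. Brown et al. (2022) extended this to stateful populations. The closest result for fairness is by Jin et al. (2026). They show that common interventions can destabilize retraining, and they design penalties that converge under smoothness and sensitivity conditions. We use none of these conditions and rely instead on the structure of selection.

Two recent results allow strong effects. Farina and Perdomo (2026) obtain stability for a mixture of the models produced by an online algorithm. Our guarantee concerns the last policy deployed. Hardt (2026) proves geometric convergence of regularized or normalized retraining when the retraining map is affine. Changes in the feature distribution are harmless there because the minimizer is computed pointwise. A fairness penalty removes that property.

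### 2.2 Fairness under Population Dynamics

Liu et al. (2018) introduced the one-step lending model, and D'Amour et al. (2020) simulated it over many rounds. Equilibria of fair policies have been analyzed when each group is described by one evolving parameter (Williams and Kolter, 2019; Zhang et al., 2020). Our state is a whole distribution of individual histories. Other work designs long-term policies by modeling or learning the dynamics (Yin et al., 2023; Rateike et al., 2024; Jabbari and Wang, 2026). We study what the static procedure does when it is simply repeated.

We borrow two ideas. Pricing a process by a running extremum comes from Weber's (1992) proof of the optimality of the Gittins (1979) index. We use it as a Lyapunov function for a policy that is generally not optimal. Comparing one round with a multiple of the previous round is a classical multiplier technique in control (Zames and Falb, 1968). Convergence of priority rules is not automatic: their population dynamics can cycle (Weber and Weiss, 1990).

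## 3 Background: Performance and Fairness in a Single Round

We use the objectives of Valdrighi et al. (2026), with any number of groups.

**Modeling and Notation.** A DS has features $X$, a label $Y\in\{0,1\}$ and a group $g\in\{1,\dots,K\}$ of share $\rho^g>0$. Their qualification is $\alpha(x,g):=P(Y=1\mid X=x,g)$. We write $\mathbb E^g$ for the mean within group $g$, and set $\mathbb E:=\sum_g\rho^g\mathbb E^g$ and $\langle s,a\rangle:=\sum_g\rho^gs^ga^g$. When a vector $s$ is applied to an individual, it means the coordinate of their group.

### 3.1 The Loss of the DM

The DM accepts ($D=1$) or rejects ($D=0$), possibly at random. After a choice of units, the expected cost of accepting minus that of rejecting is the *net cost*

$$z(x,g):=\bar c-\alpha(x,g)\in I:=[\bar c-1,\bar c],$$

where $\bar c\in(0,1)$ is the break-even point. With $Z:=z(X,g)$, the DM loss is $\mathbb E[DZ]$ plus a term that does not depend on the current decision. For *selective costs*, where rejecting is free, that term is zero.

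### 3.2 The Loss of the DS and Fairness

A rejection costs the DS $\zeta_{TN}\ge0$ if $Y=0$ and $\zeta_{FN}\ge0$ if $Y=1$. The loss of group $g$ is

$$U^g:=\mathbb E^g[(1-D)\beta],\qquad \beta:=\zeta_{TN}(1-\alpha)+\zeta_{FN}\,\alpha .$$

Rawlsian fairness is $F^{\rm rw}:=\max_gU^g$, and egalitarian fairness is $F^{\rm eg}:=\max_gU^g-\min_gU^g$.

Until Section 6 we use the *rejection cost* $\zeta_{TN}=\zeta_{FN}=1$. Then $U^g=1-a^g$, where $a^g:=\mathbb E^g[D]$ is the acceptance rate, and $F^{\rm eg}$ is the demographic parity gap.

### 3.3 The Scalarized Objective

For a fairness weight $\lambda\in[0,1)$, put $w:=\lambda/(1-\lambda)$. Minimizing $(1-\lambda)\cdot\text{loss}+\lambda F$ is then the problem

$$\min_D\ \mathbb E[DZ]+\Phi(a) \tag{1}$$

with $\Phi=wF$. We allow any convex, lower semicontinuous *penalty* $\Phi:[0,1]^K\to\mathbb R\cup\{+\infty\}$. This includes hard constraints. It also includes overlapping demographic categories, by taking their intersections as the groups.

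## 4 Problem Formulation: Today's Optimum Changes Tomorrow's Problem

We consider a continuum of DS over rounds $t=0,1,2,\dots$.

**Assumption 4.1 (General dynamics).** Between rounds, each DS stays with probability $\gamma\in(0,1)$, independently of everything else. Those who leave are replaced by newcomers from the same group. The features of a newcomer evolve according to their own randomness and the decisions they receive, by a law that depends only on their group. The DS present in round $0$, called *incumbents*, have arbitrary features and arbitrary round-$0$ decisions.

In particular, each newcomer has a random *trajectory* $(X_0,X_1,\dots)$. Here $X_k$ is the feature vector they would have at age $k$ if accepted at all earlier ages. We impose no condition on its law.

For some results we specialize to the model of Liu et al. (2018) and Valdrighi et al. (2026).

**Assumption 4.2 (Lending dynamics).** In addition, $X$ is a real score, and newcomers' scores have a positive density. Each $\alpha(\cdot,g)$ is continuous and strictly increasing, and takes the value $\bar c$. The score changes by $b^+\ge0$ after a repaid loan, by $b^-\le0$ after a default, and by $r\le0$ after a rejection. A loan is repaid with probability $\alpha(X,g)$, given the past.

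**Definition 4.3 (Retraining).** A DS is *eligible* in round $t\ge1$ if they are a newcomer or were accepted in round $t-1$. *Retraining* chooses $D_t$ to solve (1) on the current population, among rules that accept only eligible DS. The rates $a_t$ count all DS, eligible or not. *Unrestricted retraining* treats everyone as eligible.

Retraining uses only $z$ and the current population. Under lending dynamics, rejections are already final for every fixed threshold, because a rejected score never rises. The definition keeps this property when thresholds move.

**Definition 4.4 (Stable policy).** The *steady state* of a time-invariant policy is the population in which every DS has been subject to that policy since arrival. The policy is *stable* if it solves the retraining problem, with finite value, on its own steady state.

## 5 The Stability of Fairness

### 5.1 The Hidden Objective

The *worst cost* of a DS of age $k$ is

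$$M:=\max_{0\le j\le k}z(X_j,g).$$

It is computed along the trajectory, whether or not the DS was allowed to follow it. Let $\mu^g$ be the law of $M$ in group $g$ when the age equals $k$ with probability $(1-\gamma)\gamma^k$. Let $Q^g$ be its quantile function, and let $\ell^g(u):=\int_0^uQ^g(v)\,dv$.

We call the start *regular* if the incumbents are themselves earlier newcomers, with this age distribution, whose past rejections were final. Otherwise we give each incumbent a fictitious age and trajectory, used only to define $M$. In both cases the worst cost $M_t$ in round $t$ has law $\mu^g$ in group $g$, *whatever the DM does*. Define

$$\Psi_t:=\mathbb E[D_tM_t]+\Phi(a_t),\qquad \Psi_*:=\min_{a\in[0,1]^K}\ \sum_g\rho^g\ell^g(a^g)+\Phi(a), \tag{2}$$

and let $a_*$ be a minimizer. Since $\ell^g(u)$ is the smallest value of $\mathbb E^g[DM]$ at acceptance rate $u$, we have $\Psi_t\ge\Psi_*$.

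### 5.2 The Convergence of Fair Retraining

The following is an informal version of our main result. Appendix A.3 gives the constants.

> **Theorem 5.1 (Fair retraining converges).** Under Assumption 4.1, for every penalty and every start with $\Phi(a_0)<\infty$, retraining satisfies $\Psi_t-\Psi_*=O(\gamma^t)$. The constant depends on neither the dynamics nor the number of groups. If the laws $\mu^g$ have no atoms, there is exactly one stable policy. Its acceptance rates are $a_*$, and the population and its decisions converge to its steady state in total variation.

The DM never computes $M$, and it does not minimize $\Psi_t$ in any round. It will, for example, keep a DS whose score has recovered and reject another who has a lower worst cost. The proof shows in three steps that $\Psi_t$ decreases nonetheless.

*Step 1: a cutoff on current cost never moves a DS further from the same cutoff on worst cost* (Section 5.3). Newcomers agree with it exactly, so the average disagreement shrinks by a factor $\gamma$.

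*Step 2: the cutoffs chosen by the DM act as prices for the penalty* (Section 5.4). We use them to compare $a_t$ with $\gamma a_{t-1}+(1-\gamma)a_*$, which is always attainable.

*Step 3: the two inequalities add up.* The terms that couple the cutoffs to $a_t$ and $a_{t-1}$ cancel. From a regular start, what remains gives $\Psi_t\le\gamma\Psi_{t-1}+(1-\gamma)\Psi_*$.

All proofs are in Appendix A.

### 5.3 Cutoffs vs. Worst Costs

Call $s\in\mathbb R^K$ a *cutoff* for round $t$ if, almost surely, every eligible DS with $Z_t<s$ is accepted and no DS with $Z_t>s$ is accepted. The *mismatch* of a DS is

$$m_t(s):=D_t(M_t-s)_++(1-D_t)(s-M_t)_+=D_t(M_t-s)+(s-M_t)_+ . \tag{3}$$

**Proposition 5.2.** Suppose only eligible DS are accepted. There are numbers $e_t\ge0$ with $\sum_te_t\le2$ such that every cutoff $s\in I^K$ for round $t$ satisfies

$$\mathbb E[m_t(s)]\le\gamma\,\mathbb E[m_{t-1}(s)]+\gamma^te_t. \tag{4}$$

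From a regular start, this holds with $e_t=0$ and for all cutoffs $s\in\mathbb R^K$.

### 5.4 Cutoffs vs. the Fairness Penalty

**Proposition 5.3.** Let $\Phi(\bar a)<\infty$ and $\bar a^g\le\gamma a_{t-1}^g+1-\gamma$ for all $g$. Then the retraining problem in round $t$ has a solution, and every solution has a cutoff $s\in I^K$ with

$$\Phi(a_t)+\langle s,a_t\rangle\le\Phi(\bar a)+\langle s,\bar a\rangle. \tag{5}$$

### 5.5 Final vs. Reversible Rejections

Under lending dynamics, a rejected DS is accepted again only if a threshold falls by more than $|r|$ in one round. The hidden objective rules this out when the weight changes gradually.

**Proposition 5.4.** Let Assumption 4.2 hold with $r<0$, and let $F$ be finite and convex on $\mathbb R^K$. Suppose the stable acceptance rates for $\Phi=wF$ lie in $(0,1)^K$ for all $w\in[0,\bar w]$. Then there is $\varepsilon>0$ with the following property. For any weights $w_t\in[0,\bar w]$ with $|w_t-w_{t-1}|\le\varepsilon$, *unrestricted* retraining from the stable steady state for $w_0$ never accepts a previously rejected DS. If $w_t$ is eventually constant, it converges as in Theorem 5.1.

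A lender can thus start from its break-even policy, with $w_0=0$, and move to the agreed weight, however large $b^+$ and $|b^-|$ are. Appendix A.5 shows that the condition on the rates always holds for $F^{\rm eg}$. For $F^{\rm rw}$ it holds unless the stable policy accepts everyone.

### 5.6 Stability vs. Long-Run Societal Cost

A stable policy can be far from optimal (Miller et al., 2021). We compare it with a *planner*, who knows the dynamics and may randomize, change rules over time, use each DS's past, and reverse rejections. The planner's long-run costs are any limit point of the time averages of DM loss and fairness. A policy is *efficient* if no planner has long-run costs that are no higher on both objectives and lower on one.

**Theorem 5.5 (The societal cost of the limit).** Let Assumption 4.2 hold with $b^+>0$ and selective costs.

1. For $\Phi=wF^{\rm eg}$, the limit of retraining is inefficient at every weight. Accepting more DS from every group lowers the DM loss at the same parity gap.
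2. For $\Phi=wF^{\rm rw}$, there is $w^\dagger\in(0,1)$ such that the limit is efficient if and only if $w\ge w^\dagger$. On a nondegenerate interval of these weights, the limit still rejects some DS in every group.
3. There is a function $\nu(x,g)<z(x,g)$, independent of the penalty and of the newcomers' distribution, with the following property. For every $\Phi$, retraining with $\nu$ in place of $z$ converges to a policy that minimizes the long-run average of $\mathbb E[DZ]+\Phi(a)$ over all planners.

The function $\nu$ is the Gittins index, written as a cost. Computing it requires the dynamics. The retraining in item 2 does not, although the value of $w^\dagger$ depends on them.

The hidden objective explains the contrast between items 1 and 2. Pricing DS at their worst ignores their later gains, so retraining accepts too few of them. An egalitarian penalty is unchanged when all rates rise together, and so cannot correct this. A Rawlsian penalty rewards such a rise, and a large enough weight removes the shortfall.

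## 6 The Limits of Stability

Theorem 5.1 uses two structural conditions: all rejections cost the same, and rejections are final. Neither can be dropped. In this section, retraining minimizes $\mathbb E[DZ]+wF$ with the general group losses of Section 3.2.

**Theorem 6.1.** Let $F$ be $F^{\rm rw}$ or $F^{\rm eg}$. In each case below there are two identical groups with atomless worst costs, parameters $\gamma,\bar c,w$, and a start from which every round has a unique solution and the decisions cycle forever.

1. The DS costs are any $\zeta_{TN}\ne\zeta_{FN}$. The cycle has period two, with or without final rejections.
2. The DS cost is the false negative cost $\zeta_{TN}=0$, $\zeta_{FN}=1$, and the dynamics satisfy Assumption 4.2. The cycle again has period two, with or without final rejections.
3. The DS cost is the rejection cost, retraining is unrestricted, and a rejection never raises any later score. The cycle has period four.

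Among the DS costs of Section 3.2, convergence for all dynamics therefore holds exactly when $\zeta_{TN}=\zeta_{FN}$. Item 2 shows that the cost behind equality of opportunity can cycle in the lending model itself.

## 7 Conclusion and Future Work

With final rejections and a penalty on acceptance rates, repeating a static performance–fairness optimization solves one fixed convex problem. This gives convergence however strongly decisions affect individuals. In the lending model, it also identifies the fairness notions and weights that lead to an efficient outcome.

Our analysis assumes an infinite population and a fixed function $z$. We have not settled unrestricted retraining under lending dynamics when $r=0$ or when the weight changes abruptly. Theorem 6.1 shows that cycles exist, and leaves open how many starts are attracted to them.

## Ethical Considerations Statement

Final rejections are a condition of our theorem and not a recommendation. Where rejected people can recover, excluding them can be harmful and wasteful. Efficiency here refers only to DM loss and acceptance rates, and a loan can hurt its recipient. Group-specific thresholds may also be unlawful in some applications.

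## Generative AI Usage Statement

This paper, including its proofs, was written by an AI system (Claude). The proofs have not been independently reviewed.

## A Proofs

### A.1 Proof of Proposition 5.2

A newcomer has $M_t=Z_t$, so $m_t(s)=0$. Now take a DS who stayed from round $t-1$ and whose trajectory is not fictitious. If they are eligible, they have always been accepted, so $M_t=\max\{M_{t-1},Z_t\}$. There are three cases.

- If $D_{t-1}=0$, then $D_t=0$ and $M_t\ge M_{t-1}$. Hence $m_t(s)\le m_{t-1}(s)$.
- If $D_{t-1}=D_t=1$, then $Z_t\le s$. Hence $m_t(s)=(M_{t-1}-s)_+=m_{t-1}(s)$.
- If $D_{t-1}=1$ and $D_t=0$, then $M_t\ge Z_t\ge s$. Hence $m_t(s)=0$.

Staying has probability $\gamma$ and is independent of $m_{t-1}(s)$. This proves the claim for a regular start.

For an incumbent with a fictitious trajectory and $s\in I^K$,

$$m_t(s)-m_{t-1}(s)\le(M_t-M_{t-1})+(D_{t-1}-D_t).$$

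Indeed, if the decision is unchanged, the mismatch is $1$-Lipschitz in $M$. Otherwise the decision falls from $1$ to $0$, and $m_t(s)\le1$.

Let $u_t$ be the mean of $M_t-D_t$ over the incumbents present in round $t$. By the independence of staying, the right side above has mean $e_t:=u_t-u_{t-1}\ge0$ over these incumbents. Their mass is $\gamma^t$, which gives (4). All the $u_t$ lie in an interval of length $2$, so $\sum_te_t\le2$. ∎

### A.2 Proof of Proposition 5.3

The eligible fraction of group $g$ is $n^g:=\gamma a^g_{t-1}+1-\gamma$. Let $q^g:(0,n^g)\to I$ be the nondecreasing rearrangement of their net costs. The cheapest way to accept a fraction $u$ costs $c^g(u):=\int_0^uq^g$.

A rule is therefore optimal exactly when it accepts the cheapest eligible DS in each group and its rates minimize $\sum_g\rho^gc^g(a^g)+\Phi(a)$ on $\prod_g[0,n^g]$. This function is lower semicontinuous and finite at $\bar a$, so a minimizer exists.

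Let $s^g$ be the right derivative of $c^g$ at $a_t^g$ if $\bar a^g>a_t^g$, and the left derivative if $\bar a^g<a_t^g$. If the two rates are equal, take any one-sided derivative. Each $s^g$ is a one-sided limit of $q^g$ at $a_t^g$, so $s\in I^K$ is a cutoff. For $\epsilon\in(0,1)$, optimality of $a_t$ and convexity of $\Phi$ give

$$0\le\sum_g\rho^g\,\frac{c^g\big(a_t^g+\epsilon(\bar a^g-a_t^g)\big)-c^g(a_t^g)}{\epsilon}+\Phi(\bar a)-\Phi(a_t).$$

Letting $\epsilon\downarrow0$ gives (5). ∎

### A.3 Formal Statement of Theorem 5.1 and Proof

**Theorem A.1.** Let Assumption 4.1 hold, let $z$ be any fixed measurable function with values in $I$, and let $\Phi(a_0)<\infty$. Put $\Delta_t:=\Psi_t-\Psi_*$ and $B:=3+\Phi(a_0)-\min\Phi$. Retraining is well defined, and for any choice of minimizers the following hold.

1. We have $0\le\Delta_t\le B\gamma^t$. From a regular start, $\Delta_t\le\gamma\Delta_{t-1}$, and the factor $\gamma$ cannot be improved.
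2. Suppose the $\mu^g$ have no atoms. Then $a_*$ is unique. Let $s_*^g$ be an $a_*^g$-quantile of $\mu^g$. Up to null sets, the only stable policy accepts an eligible DS exactly when $Z\le s_*$. The joint law of group, features and decision converges to its steady state in total variation.
3. If the $\mu^g$ have densities bounded by $\kappa$, the total variation distance in round $t$ is at most
$$\gamma^t+\frac{\sqrt{8\kappa B}}{1-\sqrt\gamma}\,\gamma^{t/2}.$$

*Proof.* **Item 1.** Suppose inductively that $\Phi(a_{t-1})<\infty$. Then $\bar a:=\gamma a_{t-1}+(1-\gamma)a_*$ satisfies the hypotheses of Proposition 5.3. So round $t$ has a solution, and $\Phi(a_t)<\infty$. With the cutoff $s$ from that proposition, (5) and convexity give

$$\Phi(a_t)+\langle s,a_t\rangle\le\gamma\big[\Phi(a_{t-1})+\langle s,a_{t-1}\rangle\big]+(1-\gamma)\big[\Phi(a_*)+\langle s,a_*\rangle\big].$$

The variables $M_t$ and $M_{t-1}$ have the same law in each group. So (3) and (4) give

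$$\mathbb E[D_tM_t]-\langle s,a_t\rangle\le\gamma\big[\mathbb E[D_{t-1}M_{t-1}]-\langle s,a_{t-1}\rangle\big]-(1-\gamma)\,\mathbb E(s-M)_++\gamma^te_t .$$

For $\sigma\in\mathbb R$, define

$$R^g(\sigma):=\ell^g(a_*^g)-\sigma a_*^g+\mathbb E^g(\sigma-M)_+=\int_0^{a_*^g}(Q^g-\sigma)+\int_0^1(\sigma-Q^g)_+\ \ge0 .$$

Adding the two inequalities and subtracting $\Psi_*$ yields

$$\Delta_t+(1-\gamma)\sum_g\rho^gR^g(s^g)\le\gamma\Delta_{t-1}+\gamma^te_t. \tag{6}$$

This gives $\Delta_t\le\gamma\Delta_{t-1}$ from a regular start, and $\Delta_t\le\gamma^t(\Delta_0+2)$ in general. Both $\mathbb E[D_0M_0]$ and $\sum_g\rho^g\ell^g(a_*^g)$ lie in $I$, so $\Delta_0+2\le B$.

For sharpness, let $\Phi=0$, let all net costs equal $-c<0$, and let every incumbent be rejected. Then $a_t^g=1-\gamma^t$ and $\Delta_t=c\gamma^t$.

**Items 2 and 3.** Without atoms, each $Q^g$ is strictly increasing. So $\ell^g$ is strictly convex and $a_*$ is unique. Put $D_t^*:=\mathbf 1\{M_t\le s_*\}$. For a DS whose trajectory is not fictitious, this is the decision they would receive had the cutoff $s_*$ been used since their arrival.

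Apply the one-sided derivative argument of A.2 to the minimization in (2), at $a_*$ and in the direction of $a_t$. It gives $a_*^g$-quantiles $\sigma^g$ of $\mu^g$ with

$$\Phi(a_t)-\Phi(a_*)\ge-\langle\sigma,a_t-a_*\rangle.$$

Since $D_t^*=\mathbf 1\{M_t\le\sigma\}$ almost surely,

$$\Delta_t\ge\mathbb E\big[(D_t-D_t^*)(M_t-\sigma)\big]=\mathbb E\big[\,|M_t-\sigma|\,\mathbf 1\{D_t\ne D_t^*\}\big].$$

Let $\omega(h)$ be the largest mass that any $\mu^g$ gives to an interval of length $2h$. For every $h>0$,

$$\delta_t:=P(D_t\ne D_t^*)\le\omega(h)+\Delta_t/h. \tag{7}$$

As $\omega(h)\to0$ when $h\to0$, we get $\delta_t\to0$. Under the density bound, $\omega(h)\le2\kappa h$, and optimizing over $h$ gives $\delta_t\le\sqrt{8\kappa B}\,\gamma^{t/2}$.

Couple each non-incumbent with a copy that has the same randomness and always faces $s_*$. The two have the same features and decision in round $t$ unless $D_u\ne D^*_u$ in some round $u\le t$. The total variation distance is therefore at most

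$$\gamma^t+\sum_{u=1}^t\gamma^{t-u}\delta_u.$$

This tends to zero, and summing the geometric series gives item 3.

It remains to prove the claim about stability. The steady state of the cutoff $s_*$ is a regular start with $\Delta_0=0$. So $\Delta_1=0$, and (7) shows that every solution in round $1$ equals $D_1^*$ almost surely. The policy is therefore stable. Conversely, repeating any stable policy from its steady state is a run of retraining with a regular start and constant $\Delta_t$. Then $\Delta_t\le\gamma\Delta_t$, so $\Delta_t=0$ and $\delta_t=0$. ∎

### A.4 Proof of Proposition 5.4

Under Assumption 4.2, $M=z(N,g)$, where $N$ is the running minimum of the trajectory. The variable $N$ has no atoms, because $N-X_0$ takes countably many values and $X_0$ has a density. The same argument applies to current scores. Also, $N$ has full support, because $N=X_0$ at age zero. Therefore

$$A^g(\theta):=P(N\ge\theta\mid g)$$

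is a continuous, strictly decreasing bijection from $\mathbb R$ to $(0,1)$. It is the steady-state acceptance rate of the score threshold $\theta$, and $Q^g(A^g(\theta))=z(\theta,g)$.

The unique minimizer $a_*(w)$ of (2) is continuous in $w$. So the stable thresholds $\theta^g_*(w):=(A^g)^{-1}(a^g_*(w))$ are uniformly continuous on $[0,\bar w]$.

Write $R^g_w$ for the function $R^g$ at weight $w$. It is jointly continuous in $(w,\sigma)$ and convex in $\sigma$, with derivative $\mu^g((-\infty,\sigma])-a_*^g(w)$. It therefore vanishes only at $z(\theta_*^g(w),g)$. With $h:=|r|/3$, compactness gives

$$\xi:=\min_{g,\,w,\,\pm}\ \rho^gR_w^g\big(z(\theta_*^g(w)\pm h,g)\big)>0.$$

Let $\Omega:=\max F-\min F$ on $[0,1]^K$. Choose $\varepsilon$ so that $\varepsilon\Omega<(1-\gamma)^2\xi$, and so that changing $w$ by at most $\varepsilon$ moves each $\theta_*^g$ by at most $h$.

Measure $\Delta_t$ with the weight $w_t$. We prove by induction that, in round $t$:

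- no rejection is reversed;
- the decisions are given on the whole population by thresholds with $|\theta_t^g-\theta_*^g(w_t)|<h$;
- $\Delta_t\le\varepsilon\Omega/(1-\gamma)$.

These hold at $t=0$. For the inductive step, let $D_t$ solve the problem restricted to eligible DS.

The subdifferential of the sum of a finite convex function and a proper convex function is the sum of their subdifferentials (Rockafellar, 1970, Theorem 23.8). Extend the functions $c^g$ of A.2 by $+\infty$. We obtain $s\in\mathbb R^K$ such that $s^g\in\partial c^g(a_t^g)$ and $a_t$ minimizes $w_tF(a)+\langle s,a\rangle$ over $\mathbb R^K$. So $s$ is a cutoff satisfying (5), and (6) holds with $e_t=0$.

Replacing $w_{t-1}$ by $w_t$ raises the previous gap by at most $\varepsilon\Omega$. Hence

$$\Delta_t+(1-\gamma)\sum_g\rho^gR^g_{w_t}(s^g)\le\gamma\Big(\frac{\varepsilon\Omega}{1-\gamma}+\varepsilon\Omega\Big)\le\frac{\varepsilon\Omega}{1-\gamma}.$$

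This proves the bound on $\Delta_t$, and it gives $\rho^gR^g_{w_t}(s^g)<\xi$. By convexity, $s^g=z(\theta_t^g,g)$ for some $\theta_t^g$ with $|\theta_t^g-\theta_*^g(w_t)|<h$. In particular,

$$\theta_t^g>\theta_{t-1}^g-3h=\theta_{t-1}^g+r.$$

Every ineligible DS has a score below $\theta^g_{t-1}+r$. So $D_t=\mathbf 1\{X\ge\theta_t\}$ almost surely on the whole population. This is the unique minimizer of $\mathbb E[D(Z-s)]$ over all rules, and its rates minimize $w_tF(a)+\langle s,a\rangle$. Adding these two objectives shows that $D_t$ is also the unique solution of the unrestricted problem. This completes the induction. Once the weight is constant, Theorem A.1 applies. ∎

### A.5 Proof of Theorem 5.5

Let $L^g(u)$ be the steady-state value of $\mathbb E^g[DZ]$ under the threshold with acceptance rate $u\in[0,1]$, allowing thresholds $\pm\infty$. The next lemma is a standard Gittins index argument, which we include for completeness.

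**Lemma A.2.** There is a continuous, strictly decreasing $\nu(\cdot,g):\mathbb R\to I$ with $\nu<z$ and

$$L^g(u)=\int_0^u\nu\big((A^g)^{-1}(v),g\big)\,dv.$$

If a planner has average acceptance rate $\bar u$ in group $g$ over rounds $1,\dots,T$, its average loss on that group is at least $L^g(\bar u)-\frac1{(1-\gamma)T}$.

*Proof.* Omit $g$. For $\sigma\in I$, let $V_\sigma$ be the unique bounded solution of $V_\sigma=\max\{0,W_\sigma\}$, where

$$W_\sigma(x):=\sigma-z(x)+\gamma\big[\alpha(x)V_\sigma(x+b^+)+(1-\alpha(x))V_\sigma(x+b^-)\big].$$

The bracket is nondecreasing in $x$ whenever $V_\sigma$ is, because $\alpha$ is increasing and $b^+\ge b^-$. Value iteration from zero therefore shows that $V_\sigma(x)$ is jointly continuous and nondecreasing in both arguments. So $W_\sigma(x)$ is continuous and strictly increasing in both.

We have $W_\sigma(x)<0$ at $\sigma=\bar c-1$, where $V_\sigma=0$. We have $W_\sigma(x)\ge0$ at $\sigma=z(x)$. Hence $W_{\nu(x)}(x)=0$ defines a continuous, strictly decreasing function $\nu\le z$. The inequality is strict, since $\alpha(x)>0$ and $V_{\nu(x)}(x+b^+)>0$.

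Since $r\le0$, we have $0\le\gamma V_\sigma(x+r)\le V_\sigma(x)$. It follows that

$$V_\sigma(x)=\max\{\gamma V_\sigma(x+r),\,W_\sigma(x)\}.$$

This is the Bellman equation for maximizing $\mathbb E\sum_k\gamma^kD_k(\sigma-Z_k)$ over one DS's lifetime, with reversals allowed. For $\sigma=\nu(\theta)$, the threshold $\theta$ attains the maximum. So, with $u=A(\theta)$ and any $u'\in[0,1]$,

$$\sigma u'-L(u')\le(1-\gamma)\,\mathbb EV_\sigma(X_0)=\sigma u-L(u).$$

Thus $\nu(A^{-1}(u))$ is a subgradient of $L$ at each $u\in(0,1)$. The function $L$ is $1$-Lipschitz, since the accepted sets are nested, and $L(0)=0$. The integral formula follows.

For a planner, apply the Bellman bound to each of the $T$ arriving cohorts, counting them as rejected after round $T$. Incumbents contribute at most $\sum_t\gamma^t$. We get

$$\frac1T\sum_{t=1}^T\mathbb E[D_t(\sigma-Z_t)]\le\sigma u-L(u)+\frac1{(1-\gamma)T}.$$

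Letting $u\to\bar u$ proves the last claim. ∎

By the lemma and Jensen's inequality, any planner's long-run costs are at least $\big(\sum_g\rho^gL^g(a^g),\,F(a)\big)$ for some $a\in[0,1]^K$. Each such pair is attained by fixed thresholds. So the limit of retraining is efficient exactly when $a_*$ is Pareto-optimal for this pair.

Both $\ell^g$ and $L^g$ are strictly convex, and

$$(L^g)'<(\ell^g)'=Q^g\quad\text{on }(0,1). \tag{8}$$

Let $u_0^g\in(0,1)$ be the minimizer of $\ell^g$, which is the rate of the break-even threshold. Let $u_1^g$ be the minimizer of $L^g$. By (8), $u_1^g>u_0^g$.

Also $u_1^g<1$. As $x\to-\infty$, the number of rounds needed to reach a negative net cost tends to infinity, so $V_0(x)\to0$. Meanwhile $z(x)$ stays above a positive constant. Hence $W_0(x)<0$, and so $\nu(x)>0$, for all sufficiently low $x$.

**Egalitarian.** Clipping all rates to $[\min_gu_0^g,\max_gu_0^g]$ increases neither any $\ell^g$ nor $F^{\rm eg}$. By uniqueness, $a_*\in(0,1)^K$. The penalty is unchanged by a common shift of the rates, so optimality gives $\sum_g\rho^g(\ell^g)'(a_*^g)=0$. By (8), $\sum_g\rho^g(L^g)'(a_*^g)<0$. A small common increase of the rates therefore lowers the DM loss and preserves $F^{\rm eg}$. This proves item 1.

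**Rawlsian.** Subject to $\min_ga^g\ge q$, the unique minimizer of $\sum_g\rho^g\ell^g(a^g)$ is $a^g=\max\{q,u_0^g\}$. Hence $a_*^g=\max\{q_w,u_0^g\}$, where $q_w=\min_ga_*^g$ minimizes

$$\sum_g\rho^g\ell^g\big(\max\{q,u_0^g\}\big)-wq\qquad\text{over }q\in[\min_gu_0^g,\,1].$$

The derivative of this function is $H(q)-w$, where $H(q):=\sum_g\rho^g(Q^g(q))_+$. On this interval $H$ starts at zero and is continuous and strictly increasing.

The same reasoning with $L^g$ shows that a vector $a$ is Pareto-optimal if and only if $a^g=\max\{\min_ha^h,u_1^g\}$ for all $g$. Since $u_0^g<u_1^g$, the vector $a_*$ has this form exactly when $q_w\ge q^\dagger:=\max_gu_1^g$. This is equivalent to

$$w\ge w^\dagger:=H(q^\dagger).$$

As $\min_gu_0^g<q^\dagger<1$, we have $0<w^\dagger<H(1^-)\le\bar c<1$. For $w<H(1^-)$, all the rates are below one. This proves item 2.

**Corrected net cost.** If retraining uses $\nu$, the worst cost is $\nu(N,g)$. Its quantile function is $\nu((A^g)^{-1}(\cdot),g)$, so $\ell^g$ is replaced by $L^g$. By Theorem A.1, retraining converges to the thresholds that minimize $\sum_g\rho^gL^g(a^g)+\Phi(a)$. By Lemma A.2 and Jensen's inequality, no planner has a smaller long-run average. This proves item 3. ∎

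### A.6 Proof of Theorem 6.1

We use two groups of equal size with the same dynamics and the same strictly increasing $\alpha$. The following lemma certifies that given decisions are optimal.

**Lemma A.3.** Let $D$ apply thresholds $\theta^1,\theta^2$ to a population with atomless scores, and suppose $U^1=U^2$. Assume $\beta(\theta^g)>0$, and put $y^g:=z(\theta^g)/\beta(\theta^g)$. Then $D$ is the unique minimizer of $\mathbb E[DZ]+wF$ over all rules in each of these cases:

- $F=F^{\rm rw}$, both $y^g$ are positive, and $w=(y^1+y^2)/2$;
- $F=F^{\rm eg}$, $y^1+y^2=0$, and $w\ge|y^1|/2$.

*Proof.* In both cases every rule satisfies $wF\ge\frac12\sum_gy^gU^g$, with equality if $U^1=U^2$. It therefore suffices to show that $D$ uniquely minimizes each $\mathbb E^g[D(Z-y^g\beta)]$. Expanding gives

$$z(x)-y^g\beta(x)=\big(\alpha(\theta^g)-\alpha(x)\big)\,\frac{\zeta_{TN}(1-\bar c)+\zeta_{FN}\,\bar c}{\beta(\theta^g)}.$$

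This is negative for $x>\theta^g$ and positive for $x<\theta^g$. ∎

**Reduction for items 1 and 2.** Let one group alternate between a lenient threshold $\theta_L$ and a strict threshold $\theta_H>\theta_L$, and let the other alternate in the opposite phase. Start from the periodic population that this schedule induces. In our examples the schedule never reverses a rejection.

Let $U_L$ and $U_H$ be a group's loss in its lenient and strict rounds. If $U_L=U_H$, then $U^1=U^2$ in every round. These losses do not depend on $\bar c$, so we can choose $\bar c$ and $w$ afterwards to apply Lemma A.3. For $F^{\rm rw}$, take $\bar c\in(\alpha(\theta_H),1)$. For $F^{\rm eg}$, take the value of $\bar c\in(\alpha(\theta_L),\alpha(\theta_H))$ at which $y^1+y^2$ vanishes. Retraining then reproduces the schedule forever, with or without final rejections.

Define $J(\gamma):=(U_L-U_H)/(1-\gamma)$. This is a power series in $\gamma$ with bounded coefficients, and

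$$J(0)=-\mathbb E\big[\beta(X_0)\mathbf 1\{\theta_L\le X_0<\theta_H\}\big],$$

which is negative in our examples. By the intermediate value theorem, it suffices to find $\gamma<1$ with $J(\gamma)>0$.

To compute $J$, let $x^{(j)}$ be the score reached from $x$ after $j$ rejections, and put

$$S(x):=\sum_{j\ge0}(-\gamma)^j\beta(x^{(j)}).$$

A DS first rejected at age $k$ with score $x$ contributes $\gamma^kS(x)$ if that round is lenient, and $-\gamma^kS(x)$ if it is strict. Then $J$ is the sum of the expected contributions over the two possible arrival phases.

**Item 1.** Let $\alpha(x)=x$ on $[0,1]$, with $\theta_L=0.4$ and $\theta_H=0.6$. Every trajectory is $(\frac12,\frac34,\frac13,0,\dots)$, and a rejection sends $\frac12$ to $\frac13$.

A DS who arrives in a strict round is rejected at once. One who arrives in a lenient round is rejected at age two, in a lenient round. Since $S(\frac12)=\beta(\frac12)-\gamma S(\frac13)$,

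$$J(\gamma)=\gamma^2S(\tfrac13)-S(\tfrac12)=\gamma(1+\gamma)S(\tfrac13)-\beta(\tfrac12).$$

- If $\zeta_{TN}>\zeta_{FN}$, let rejections leave $\frac13$ unchanged. Then $J\to\beta(\frac13)-\beta(\frac12)>0$ as $\gamma\to1$.
- If $\zeta_{FN}>\zeta_{TN}$, let a rejection send $\frac13$ to $0$, where the score remains. Then $J\to(\zeta_{FN}-\zeta_{TN})/6>0$.

Fix $\gamma$ with $J(\gamma)>0$. To remove atoms, shift all scores of each DS by one uniform variable on $[0,\epsilon]$. For small $\epsilon$, this changes neither the decisions nor the signs of $J(0)$ and $J(\gamma)$.

**Item 2.** Take $b^+=2$, $b^-=-6$, $r=-3$, $\theta_L=-1$ and $\theta_H=1$. A rejected score falls below $-2$, so no rejection is reversed.

First consider a degenerate instance with $X_0=0$. Its qualification $\alpha_0$ equals $0$ on $(-\infty,-6]$, equals $\frac12$ on $[-5,\infty)$, and is linear in between. Then

$$S(0)=S(-2)=\tfrac{1-\gamma}2,\qquad S(-4)=\tfrac12,\qquad S(-6)=0.$$

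An arrival in a strict round contributes $-\frac{1-\gamma}{2}$. An arrival in a lenient round has $X_k\equiv2k\pmod 4$ up to their first rejection. That rejection occurs either at score $-4$ in a lenient round, or at score $-2$ or $-6$ in a strict round. The first case occurs at age two with probability $\frac14$. Therefore

$$J(\gamma)\ge\frac{\gamma^2}{8}-(1-\gamma),$$

which is positive at $\gamma=0.95$.

Now let $X_0\sim\mathcal N(0,1/n)$ and $\alpha_n(x):=\alpha_0(x)+\frac12(1+e^{\,n-x})^{-1}$. This instance satisfies Assumption 4.2 for every $\bar c\in(0,1)$, and $\alpha_n\to\alpha_0$ locally uniformly. In the degenerate instance, all scores up to the first rejection are even integers, so none lies on a threshold. Hence each coefficient of $J$ converges as $n\to\infty$. By dominated convergence, $J(0.95)>0$ for large $n$.

**Item 3.** Let $\alpha(x)=x/5$ on $[0,5]$. In rounds $t\equiv0,1,2,3\pmod4$, group 1 uses the thresholds $(4,3,1,2)$. Group 2 uses $(1,2,4,3)$, which is the same schedule shifted by two rounds.

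Newcomers have one of the three types in the table. After a rejection the score is $0$ forever, with one exception: a type 3 DS rejected on arrival has score $3.5$ at age one and $0$ afterwards. To remove atoms, shift all scores of each DS by one uniform variable on $[0,\frac14]$. This changes no decision.

Let $n_j$ count a type's acceptances in phase $j$ of group 1's schedule, summed over the four arrival phases, with weight $\gamma^k$ at age $k$. At $\gamma=1$ the counts are as follows.

| Type | Trajectory | $(n_0,n_1,n_2,n_3)$ | $(n_0-n_2,\ n_1-n_3)$ |
|---|---|---|---|
| 1 | $2.5,\ 4.5,\ 4.5,\ 0,\dots$ | $(2,1,1,2)$ | $(1,-1)$ |
| 2 | $1.5,\ 0,\dots$ | $(0,0,1,0)$ | $(-1,0)$ |
| 3 | $3.5,\ 4.5,\ 4.5,\ 4.5,\ 0,\dots$ | $(3,4,3,3)$ | $(0,1)$ |

The origin is interior to the convex hull of the last column. By continuity, this remains true for some $\gamma<1$. For that $\gamma$, choose type proportions whose mixture is the origin.

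In the periodic population, group 1's acceptance rate in phase $j$ is $1-\gamma$ times the mean of $n_j$ over types. It therefore has period two. Group 2 is group 1 shifted by two rounds, so the groups have equal rates in every round.

The two thresholds always sum to $5$, so $y^1+y^2=2\bar c-1$. Lemma A.3 applies in every round, with $\bar c=0.9$ and $w=0.4$ for $F^{\rm rw}$, and with $\bar c=0.5$ and any $w\ge0.15$ for $F^{\rm eg}$. Unrestricted retraining therefore follows this schedule forever. ∎
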